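# k-Median/Means with Outliers Below the Fpt Threshold: An Algorithm and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Han, Xu, Xu and Zhang (COCOON'23) approximate metric $k$-median/means with $m$ outliers within $(3+\varepsilon)/(9+\varepsilon)$ in $((m+k)/\varepsilon)^{O(k)}n^{O(1)}$ time. Ratios arbitrarily close to the thresholds $1+2/e$ and $1+8/e$ are known, in time exponential in $m$. We go below these thresholds for any number of outliers, and nearly determine the cost of doing so. A deterministic algorithm beats them by $\delta$ in $(k/\delta)^{O(k/\delta)}n^{2\delta k+O(1)}$ time. Assuming randomized Gap-ETH, for $\delta\le 1/2$ the exponent of $n$ must be $\Omega(\delta k/\log\log(16/\delta))$, even without outliers. Hence fpt time in $k$ alone suffices for the ratio $1+2/e-C/k$, for every constant $C$, while under this hypothesis it does not suffice for $1+2/e-\omega(\log\log k/k)$. The same holds for $k$-means with $1+8/e$.

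**Keywords:** Approximation algorithm · Fixed-parameter tractability · Clustering with outliers · Gap-ETH

## 1 Introduction

In $k$-median and $k$-means we open $k$ facilities and pay the sum of the distances, or squared distances, from the clients to them. Write $z=1$ for $k$-median and $z=2$ for $k$-means. Both problems are NP-hard to approximate within any constant below
$$\alpha_z=1+(3^z-1)/e$$
[12,14]. For $k$-median, a recent preprint reaches $\alpha_1+\varepsilon$ in polynomial time [22].

A few remote clients can dominate either objective. Charikar et al. [5] therefore allow $m$ clients to be discarded, which gives $k$-median with outliers ($k$-MedO) and $k$-means with outliers ($k$-MeaO). Chen [6] found the first constant approximation for $k$-MedO. Iterative rounding gives $6.994+\varepsilon$ for $k$-MedO [15] and $53.002+\varepsilon$ for $k$-MeaO [18], and a recent preprint improves the latter to $9+\varepsilon$ [25].

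Better ratios are available in fixed-parameter tractable (fpt) time. Without outliers, Cohen-Addad et al. [8] obtain $\alpha_z+\varepsilon$ in $(k/\varepsilon)^{O(k)}n^{O(1)}$ time. They also show that Gap-ETH excludes $\alpha_z-\delta$ for every fixed $\delta>0$. Manurangsi [19] extends this to time $f(k)n^{o(k)}$, again for fixed $\delta$.

With outliers, Goyal et al. [13] and Chen et al. [7] obtain $3^z+\varepsilon$ in $((m+k)/\varepsilon)^{O(k)}n^{O(1)}$ time. Agrawal et al. [1] reach $\alpha_z+\varepsilon$ at the price of a factor $((k+m)/\varepsilon)^{O(m)}$. Later reductions [24] and extensions to matroid constraints [17] are also parameterized by $m$. The coreset used in [1,7] grows with $m$, so enumerating over it cannot remove this dependence.

**Our Contribution.** For every integer $0\le t\le k$ and every $m$, we give a deterministic algorithm with ratio
$$1+\frac{3^z-1}{e}\Big(1-\frac tk\Big)+\varepsilon$$
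and running time $(k/\varepsilon)^{O(k/\varepsilon)}n^{t+O(1)}$ (Theorem 1). For $t=0$ and small fixed $\varepsilon$, it improves both the ratio and the running time of [7]. For constant $t\ge1$ and $\varepsilon=1/(2k)$, it is fpt in $k$ with ratio strictly below $\alpha_z$.

We then show that this trade-off is almost optimal. Under randomized Gap-ETH, the ratio $\alpha_z-\delta$ with $\delta\le1/2$ requires exponent $\Omega(\delta k/\log\log(16/\delta))$ (Theorem 2). The hidden constant is absolute, so the bound applies even when $\delta$ is nearly as small as $1/k$.

Our algorithm takes leaders and submodular improvement from [8], and partial enumeration from Nemhauser and Wolsey [21]. It uses continuous greedy [3] in a tabular form like that of Inamdar [17]. Its new ingredient is a dichotomy that replaces the coreset: either we find a better leader, or the clients close to an optimal center can be replaced by clients that nobody competes for.

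The lower bound follows [11,12,14,19] in distributing clauses among players and passing through a coverage problem. Its new ingredients are an agreement lemma with linear dependence on the number of players per clause, and a coverage gadget with $O(\log\log(1/\delta))$ phases. The gadget adapts the share conversion of Cramer et al. [9]. The analysis borrows component counting under vertex sampling [4] and an exchange argument from work on sunflowers and thresholds [2,23].

Section 2 presents the algorithm, Section 3 proves the lower bound, and Section 4 concludes. Auxiliary notation is local to each section.

## 2 A Coreset-Free Fpt Approximation

**Definition 1.** (*$k$-MedO/$k$-MeaO*) An instance consists of clients $X$, facilities $F$, a metric $d$ on the $n$ points of $X\cup F$, and integers $k\ge1$ and $m\ge0$. Let $N=|X|-m$. The task is to choose $S\subseteq F$ with $|S|\le k$ minimizing the sum of the $N$ smallest values $d(x,S)^z$, $x\in X$. We call the optimum $\mathrm{OPT}$.

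Instances with $\mathrm{OPT}=0$ are solved by opening the facility locations that carry the most clients. So assume $\mathrm{OPT}>0$. Assume also that $1/\varepsilon\ge4$ is an integer.

A *star* $(f,A)$ consists of a facility and a set of clients. Its size is $|A|$, its cost is $\sum_{x\in A}d(x,f)^z$, and its radius is $\max_{x\in A}d(x,f)$. A *clustering* consists of $k$ stars with disjoint client sets of total size $N$. Its radius is the largest radius of its stars.

**A reference clustering.** If $r_0$ is the radius of an optimal clustering, then $r_0^z\le\mathrm{OPT}\le nr_0^z$. By trying polynomially many values, we may assume that we know $r_0$ and a number $U\in[2\,\mathrm{OPT},4\,\mathrm{OPT}]$. Put
$$\Delta=\frac{\varepsilon U}{4(k+1)(\lceil\log_2n\rceil+1)},$$
and call the multiples of $\Delta$ in $[0,U]$ *budgets*.

Given $R>0$ and a budget $\beta$, let $v_\beta(f)$ be the largest size of a star at $f$ with radius at most $R$ and cost at most $\beta$. Repeat the following $k$ times, or until no facility remains: pick a remaining facility maximizing $v_\beta$, and delete all facilities within distance $4R$ of it. Let $Q_0$ contain the facilities picked for all budgets.

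**Lemma 1.** *For some $R=2^{-j}r_0$ with $0\le j\le\log_2n$, there is a clustering $(f_i^*,C_i)_{i\le k}$ of cost $c^*$ such that:*

- *(a) its radius is at most $R$, and $c^*+\Delta\le(1+\varepsilon)\mathrm{OPT}\le U$;*
- *(b) $d(f_i^*,Q_0)\le4R$ for every $i$;*
- *(c) it serves every client within distance $R/2$ of one of its centers;*
- *(d) no clustering of radius at most $R/2$ has cost at most $c^*+\Delta$.*

*Proof.* Let $\mathrm{opt}(r)$ be the least cost of a clustering of radius at most $r$. Take the first $R=2^{-j}r_0$ with $\mathrm{opt}(R/2)>\mathrm{opt}(R)+(k+1)\Delta$. Since $\mathrm{opt}(r)=\infty$ when $nr^z<r_0^z$, we have $j\le\log_2n$. Also $\mathrm{opt}(R)\le\mathrm{OPT}+j(k+1)\Delta$.

Start from a clustering attaining $\mathrm{opt}(R)$. Suppose a star $(f,A)$ has $d(f,Q_0)>4R$, and round its cost up to a budget $\beta$. As $f$ was never deleted, $k$ facilities were picked for $\beta$. They are pairwise more than $4R$ apart, and each has $v_\beta\ge|A|$. One of them is more than $2R$ from all the other $k-1$ centers, so its star is disjoint from theirs. Substitute this star, trimmed to size $|A|$, for $(f,A)$. At most $k$ substitutions give (b) and add at most $k\Delta$ to the cost.

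Finally, serve the $N$ clients nearest to the centers, each by its nearest center. This increases neither cost nor radius, and (a) and (d) follow. By (d) the radius exceeds $R/2$, which gives (c). □

We guess $R$ and fix this clustering. Its clients are the *inliers*. Let $c_i$ be the cost of its $i$-th star, numbered so that $c_1\ge\dots\ge c_k$. Put
$$L=U/R^z,\qquad w=\lfloor\varepsilon L/k\rfloor,\qquad \eta=(\varepsilon/k)(\varepsilon/8)^z,\qquad J=k/\varepsilon .$$

**Lemma 2.** *Given $\sigma$ stars, each of cost at most $U$, whose client sets have union $P$, we can compute in polynomial time a set $Q$ of $O(\sigma\log n/\eta)$ points such that*
$$\sum_{x\in P}\max\{0,\,d(f,Q)-d(x,f)\}^z\le\eta U\qquad\text{for every }f\in F.$$

*Proof.* Put the set $Z$ of centers into $Q$. Give $x\in P$ the weight $d(x,Z)^z$, so the total weight is at most $\sigma U$. There are at most $n^2$ sets of the form $\{x\in P:d(x,f)<r\}$. In any family of such sets of weight above $\eta U$, some client lies in an $\eta/\sigma$ fraction of the family. Adding $O(\sigma\log n/\eta)$ clients greedily therefore hits all of them.

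For $r=d(f,Q)$ the set misses $Q$, so its weight is at most $\eta U$. Each of its clients satisfies $r-d(x,f)\le d(x,Z)$. □

**The state.** Each index $i$ has a *leader* $p_i$ and a radius $r_i$, and is *open* or *closed*. Closed indices have $r_i\le R/8$. The *core* of an open index is
$$I_i=\{x\in C_i:d(x,f_i^*)\le(1-2\varepsilon)r_i\}.$$
An open index may have a *profile* $(\beta_i,a_i)$, which estimates the cost and size of its core. The state is *valid* if:

- (V1) $d(p_i,f_i^*)\le r_i$ for all $i$;
- (V2) $|C_i|r_i^z\le(1+O(\varepsilon))c_i+O(\varepsilon U/k)$ for all closed $i$;
- (V3) in each profile, $\beta_i$ is the cost of $(f_i^*,I_i)$ rounded up to a budget, and $\max\{0,|I_i|-2w\}\le a_i\le\max\{0,|I_i|-w\}$.

Let $Y$ be the set of clients within distance $R/4$ of some $p_i$ with $r_i\le R/8$. Let $\mathcal R$ consist of the numbers $r=(1-\varepsilon)^jR/8$, $j\ge0$, down to the first one with $nr^z\le\eta U$.

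**The table.** Suppose every open index has a profile. Let $N'=N-\sum_{i\text{ open}}a_i$. Consider pairs $(i,f)$ with $f\in F$ and $d(f,p_i)\le r_i$. Such a pair offers client $x$ the price $d(x,f)^z$, except that it makes no offer if $i$ is open and $d(x,f)\le(1-2\varepsilon)r_i$. Every client also has the default price $\min_i(d(x,p_i)+r_i)^z$. For a set $S$ of pairs, each client takes its lowest price. Let $G(S)$ be the sum of the $N'$ lowest prices, with ties broken by a fixed order of the clients.

The table has $k$ rows and $J$ columns. Choosing one cell uniformly and independently in each row gives a random set $S$ of pairs, to which empty cells contribute nothing. Let $S_{-i}$ be $S$ without the contribution of row $i$.

We fill the table column by column. A cell of row $i$ receives the eligible pair $(i,f)$ minimizing $\mathbb E\,G(S_{-i}+(i,f))$. For closed $i$, all pairs are eligible. For open $i$, we require a star at $f$ of size $a_i$, radius at most $(1-2\varepsilon)r_i$ and cost at most $\beta_i$, whose clients avoid $Y$ and all previously reserved stars. We *reserve* such a star for the cell. Filling stops if no pair is eligible.

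**Algorithm 1.** Every guess is made by trying all possibilities.

1. For $i\le t$, guess $p_i=f_i^*$, set $r_i=0$, and close $i$. For $i>t$, guess $p_i\in Q_0$, set $r_i=4R$, and leave $i$ open.
2. Start a new *pool* of stars. Cover $Y$ by repeatedly adding a largest star of cost at most $U$ on its uncovered clients. Abandon the branch if more than $\lceil k\ln n\rceil+1$ stars are needed.
3. If an open $i$ has $r_i\le R/8$, compute $Q$ from the pool by Lemma 2. Guess a new leader in $Q\cup\{p_i\}$ and a radius in $\mathcal R$, close $i$, and go to Step 2.
4. If an open $i$ has no profile, guess $\beta_i$, and add to the pool a largest star $(g,A)$ of cost at most $\beta_i$ with $A\cap Y=\emptyset$. Go to Step 6.
5. Fill the table and add its reserved stars to the pool. If it is complete, record the $J^k$ facility sets obtained by choosing one cell per row.
6. Compute $Q$ from the pool, and guess whether to *refine*.
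   - If so, guess an open $j$ and $p\in Q$. Replace $(p_j,r_j)$ by $(p,(1-\varepsilon)r_j)$, erase the profile of $j$, and go to Step 2.
   - If not, and we came from Step 4, guess $a_i=\max\{0,|A|-j(w+1)\}$ with $0\le j\le O(k/\varepsilon)$. Set the profile of $i$, and go to Step 2.
   - Otherwise end the branch.

The output is the cheapest facility set recorded on any branch. Branches on which a step is undefined are dropped.

**Lemma 3.** *Some branch stays valid and ends after Step 5 with a pool containing at most $w$ clients of each core.*

*Proof.* Step 1 can be made valid by Lemma 1(b). In a valid state, $Y$ consists of inliers by Lemma 1(c). Each star in Step 2 therefore covers at least a $1/k$ fraction of the remaining clients, and the branch is not abandoned.

In Step 3, choose the leader nearest to $f_i^*$, at distance $D\le R/8$, and the smallest radius in $\mathcal R$ that is at least $D$. Every $x\in C_i$ with $d(x,f_i^*)<D$ lies in $Y$. By Lemma 2 and Minkowski's inequality,
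$$|C_i|^{1/z}D\le c_i^{1/z}+(\eta U)^{1/z}.$$
Since $\eta\le\varepsilon^2/k$, this implies (V2).

In Step 6, refine whenever (V1) can be preserved. If it cannot, then $d(f_j^*,Q)>(1-\varepsilon)r_j$ for every open $j$. Each pool client in $I_j$ then contributes at least $(\varepsilon R/8)^z$ to the sum in Lemma 2, so there are at most $w$ of them.

It remains to find $a_i$ when $\beta_i$ is correct and no refinement is made. The star $(f_i^*,I_i\setminus Y)$ was available in Step 4, so $|A|\ge|I_i|-w$.

For an upper bound, call an inlier *distant* if it is more than $R/16$ from its center. There are at most $16^zL$ distant inliers. Every inlier outside $Y$ and the cores is distant, and so is every client of $C_i\setminus I_i$. Thus $A$ contains at most $(1+16^z)L$ inliers, and $|C_i|\le|I_i|+16^zL$.

Suppose that $|A|>|I_i|+(1+2\cdot16^z+2^z)L$. Replace the $i$-th reference star by $(g,A)$ with its inliers removed. The stars now serve more than $N+2^zL$ clients at cost at most $c^*+\Delta\le U$. At most $2^zL$ of these clients are farther than $R/2$ from their centers. Discarding them contradicts Lemma 1(d).

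Hence $-w\le|A|-|I_i|\le O(L)$. As $w+1>\varepsilon L/k$, one of the guesses for $a_i$ satisfies (V3). □

**Lemma 4.** *The branch of Lemma 3 records a solution of cost at most $\big(1+\frac{3^z-1}{e}(1-\frac tk)+O(\varepsilon)\big)\mathrm{OPT}$.*

*Proof.* Consider the last table. For open $i$, at least $a_i$ clients of $I_i$ avoid the final pool. So $o_i=(i,f_i^*)$ is eligible at every cell of row $i$, for open as well as closed $i$, and the table is completed.

Let $n_\lambda(S)$ count the clients whose price is at most $\lambda$. This is a coverage function, and
$$G(S)=\int_0^\infty\max\{0,N'-n_\lambda(S)\}\,d\lambda .$$
Hence $G$ is nonincreasing and supermodular.

Let $S^j$ be the random set after $j$ columns, and put $O^*=\{o_1,\dots,o_k\}$. Filling cell $(i,j)$ lowers $\mathbb E\,G$ by at least
$$\tfrac1J\,\mathbb E[G(S_{-i})-G(S_{-i}+o_i)]\ge\tfrac1J\,\mathbb E[G(S^j)-G(S^j+o_i)].$$
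Summing over $i$ gives $\mathbb E\,G(S^{j-1})-\mathbb E\,G(S^j)\ge(\mathbb E\,G(S^j)-G(O^*))/J$. Therefore
$$\mathbb E\,G(S^J)\le G(O^*)+(1+1/J)^{-J}\big(G(\emptyset)-G(O^*)\big).\tag{1}$$

Let $c_{\rm out}$ be the reference cost of the inliers outside the cores, and let $c_{\rm pin}=\sum_{i\le t}c_i\ge tc^*/k$. There are at least $N'-2kw$ such inliers. Every inlier has default price at most $(9R)^z$. Padding with other inliers gives $G(O^*)\le c_{\rm out}+O(\varepsilon U)$.

The default price of $x\in C_i$ is at most $(d(x,f_i^*)+2r_i)^z$. We bound it in three cases.

- For $i\le t$, it is at most the reference cost of $x$.
- For open $i$ and $x\notin I_i$, it is at most $3^z(1+O(\varepsilon))$ times that cost.
- For the remaining closed $i$, convexity bounds its sum over $C_i$ by $3^{z-1}(c_i+2|C_i|r_i^z)$, to which (V2) applies.

Together these give
$$G(\emptyset)\le c_{\rm pin}+3^z(c_{\rm out}-c_{\rm pin})+O(\varepsilon U).\tag{2}$$

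Now open the facilities of $S=S^J$. Serve the reserved stars of the chosen cells, at cost at most $c^*-c_{\rm out}+k\Delta$. Also serve the $N'$ cheapest clients, at cost at most $G(S)$. For each client counted twice, serve an unused inlier at cost at most $(9R)^z$.

We bound the number of repetitions. Pair $(i,f)$ makes no offer to its reserved clients. So if one of them is among the $N'$ cheapest for $S$, it is also among the $N'$ cheapest for $S_{-i}$. Clients outside $Y$ always have price at least $(R/16)^z$. By (2), only $O(L)$ of them are among the $N'$ cheapest for $S_{-i}$. The $J$ reserved stars of row $i$ are disjoint and avoid $Y$, and the choice among them is independent of $S_{-i}$. The expected number of repetitions is thus $O(kL/J)$, and they cost $O(\varepsilon U)$.

By (1) and (2), the expected total cost is at most $c^*+\frac{3^z-1}{e}(c^*-c_{\rm pin})+O(\varepsilon U)$. Some recorded solution costs no more. □

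An index is refined $O(1/\varepsilon)$ times before it closes. After Step 1, a branch thus makes $O(k/\varepsilon)$ guesses, each among $(k\log n/\varepsilon)^{O(1)}$ options. Expectations are computed exactly over the $J^k$ outcomes. Using $(\log n)^K\le K^{O(K)}n$ and rescaling $\varepsilon$, we obtain the following theorem.

**Theorem 1.** *Let $z\in\{1,2\}$, $0<\varepsilon<1$, and let $0\le t\le k$ be an integer. For any number of outliers, there is a deterministic $\big(1+\frac{3^z-1}{e}(1-\frac tk)+\varepsilon\big)$-approximation running in $(k/\varepsilon)^{O(k/\varepsilon)}n^{t+O(1)}$ time. In particular, for $0<\delta<\alpha_z-1$, the ratio $\alpha_z-\delta$ is achievable in $(k/\delta)^{O(k/\delta)}n^{2\delta k+O(1)}$ time.*

For the last claim take $t=\lceil2\delta k\rceil$ and $\varepsilon=0.4\,\delta$. If $\delta>1/2$, use exhaustive search.

## 3 A Nearly Matching Lower Bound

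We use randomized Gap-ETH [10,20] in its bounded-occurrence form.

**Hypothesis.** There are constants $c,\gamma>0$ and $D$ with the following property. Consider 3-CNF formulas with $M$ clauses, each variable occurring in at most $D$ of them. No randomized $O(2^{cM})$-time algorithm distinguishes, with probability $2/3$, satisfiable formulas from *far* ones, in which every assignment violates at least $\gamma M$ clauses.

Hidden constants below depend only on $c,\gamma,D$, unless stated otherwise. The parameters $k,h,s$ are fixed while $M$ grows.

**Players and labels.** Call the elements of $[k]$ *players*. Each clause $C$ independently draws a uniform sequence $H_C\in[k]^h$. The players in $H_C$ *hold* $C$ and its variables. For a variable $v$, let $H_v$ concatenate the sequences of its clauses.

The draw is *regular* if each sequence in $[k]^h$ equals $H_C$ for at most $2Mk^{-h}$ clauses, and each sequence in $[k]^{dh}$, $d\le D$, equals $H_v$ for at most $4Mk^{-dh}$ variables. These counts have means at most $Mk^{-h}$ and $3Mk^{-dh}$, and variances $O(M)$. By Chebyshev's inequality the draw is regular with probability $1-o(1)$, and we assume that it is. Each player then holds at most $2hM/k$ clauses.

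A *label* $a$ consists of a player $\pi(a)$ and an assignment to its variables that satisfies its clauses. The labels will be the facilities.

For a sequence $R$ of players, let $W(R)$ be the set of variables held by all of them. For labels whose players occur in $R$, write $a\sim_Ra'$ if they agree on $W(R)$. This equivalence persists when $R$ is extended.

Say that $a$ *meets* a set $B$ of labels in $R$ if $a\sim_{R+\pi(a)}a'$ for some $a'\in B$ whose player occurs in $R$. Let $\tau(a,B)$ be the expected number of independent uniform draws of players until this happens. Disjoint blocks of draws are independent trials, so
$$\Pr[a\text{ meets }B\text{ in }l\text{ random players}]\le l/\tau(a,B).\tag{3}$$
The same argument applies to the remaining waiting time after any fixed initial sequence.

**Lemma 5.** *There is a constant $C_1$ such that, if the formula is far, every nonempty set $B$ of labels contains a label $a$ with $\tau(a,B)\ge h/(C_1\sqrt{\xi(B)})$, where $\xi(B)=|B|/|\pi(B)|$.*

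*Proof.* Put $\tau=\lceil2\max_{a\in B}\tau(a,B)\rceil$ and $\gamma'=\gamma/(8D^2)$. Choose a constant integer $g$ with $(1-\gamma'/2)^g\le\gamma/4$.

An *$(l,w)$-sketch* is a random pair $(R,B')$, where $R$ is uniform in $[k]^l$, $B'\subseteq B$ and $\mathbb E|B'|\le w$. For each $a\in B$ we require that, with probability at least $\gamma'$, some $a'\in B'$ has $\pi(a')=\pi(a)$ and $a'\sim_{R+\pi(a)}a$. A $(0,|B|)$-sketch exists trivially, and every sketch has $w\ge\gamma'|\pi(B)|$.

We claim that an $(l,w)$-sketch yields a $(D(l_0+J),\,Dg\tau w/J)$-sketch whenever $l_0=g(l+\tau)$, $J\ge1$ and $l_0+J\le h$.

Draw $(R,B')$ and $\tau$ further players, and keep the labels of $B'$ that belong to these further players. By Markov's inequality, each $a\in B$ meets $B$ in the further players with probability at least $1/2$. It therefore meets the kept labels in the combined sequence with probability at least $\gamma'/2$. Combine $g$ independent trials into a pair $(R^0,A^0)$. Then $R^0$ has length $l_0$, we have $\mathbb E|A^0|\le g\tau w/k$, and each $a\in B$ meets $A^0$ in $R^0$ with probability at least $1-\gamma/4$.

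Choose $d\in[D]$ and $j\in\{0,\dots,J-1\}$ uniformly. Form $(R,A)$ by combining $d$ independent copies of $(R^0,A^0)$ and appending $dj$ random players. Call $a$ *pivotal* if its class under $\sim_{R+\pi(a)}$ contains two labels of $A$ that are inequivalent under $\sim_R$.

Each $a\in B$ is pivotal with probability at least $\gamma'$. To prove this, we construct an assignment. Draw $j$, and let $R_C$ consist of the first $l_0+j$ entries of $H_C$. Independently for each clause, draw $A_C$ from the law of $A^0$ given that $R^0$ is the first $l_0$ entries of $H_C$. Combine the pairs of the clauses containing $v$ into $(R_v,A_v)$. Give $v$ its value in any $a'\in A_v$ with $a'\sim_{R_v+\pi(a)}a$, or an arbitrary value if there is none.

If $a$ is not pivotal for $(R_v,A_v)$, all these labels $a'$ agree on $v$. A clause $C$ is therefore satisfied whenever $a$ meets $A_C$ in $R_C$ and is pivotal for none of its variables. By regularity, the expected number of violated clauses is at most
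$$2M\cdot\gamma/4+4D^2M\Pr[a\text{ is pivotal}].$$
It is at least $\gamma M$, which gives the asserted probability.

For each player $u$, keep one pivotal label of $u$ from every $\sim_{R+u}$-class that contains one. Let $\kappa(R)$ count the $\sim_R$-classes of $A$. We keep at most $\sum_u(\kappa(R)-\kappa(R+u))$ labels. As random players are appended, the successive decreases of $\kappa$ sum to at most $|A|$. Averaging over $j$, we keep at most $k\,\mathbb E|A|/J\le Dg\tau w/J$ labels in expectation. Padding $R$ with random players proves the claim.

Now take $J=\lfloor h/(4Dg^2)\rfloor$. If $\tau>J$, we are done. Otherwise the claim applies twice, starting from the trivial sketch, and gives $\gamma'|\pi(B)|\le(Dg\tau/J)^2|B|$. The lemma follows because $\tau\le3\max_a\tau(a,B)$. □

**A random client.** Let $s\ge16$ be a power of two. A client places an independent uniform player at each of $s$ *positions*. For a set $T$ of positions, $W(T)$ refers to the players at these positions.

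A *token* $(p,a)$ consists of a position and a label of its player. Its *state* consists of a set $T\ni p$, initially $[s]$, and the restriction of $a$ to $W(T)$. Each state has its own independent random choices, shared by all tokens in that state. There are two kinds of rounds. Write $l=|T|$.

*Elimination.* The state removes a uniformly random position from $T$. Tokens at that position die.

*Splitting by $b$.* Here $b\ge2$ is a power of two and $l'=l/b$. Fix an additive subgroup $V$ of index two in the field $\mathbb F_b$, with $1\notin V$. The state draws:

- a uniform partition of $T$ into parts $T_x$, $x\in\mathbb F_b$, of size $l'$;
- a uniform element $\psi\in\mathbb F_b$;
- for each $y\in\mathbb F_b$, a uniform function $\psi_y$ from assignments of $W(T\setminus T_y)$ to $V$.

A token $(p,a)$ with $p\in T_x$ continues with the set $T_x$ if
$$x+\psi+\sum_{y\ne x}(x-y)\psi_y(a)=0,\tag{4}$$
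and dies otherwise.

A *phase* first halves the size by eliminations, reaching some size $l$. It then splits by the largest power of two $b$ with $b^9\le\min\{l,s/l\}$, unless $b=1$. Phases are repeated until the size is one. While $l\ge\sqrt s$, each phase increases $\log(s/l)$ by a constant factor, and afterwards each phase decreases $\log l$ by a constant factor. So there are $O(\log\log s)$ phases.

A label *covers* the client if one of its tokens survives all rounds.

The $k$ restrictions of a satisfying assignment cover every client. Indeed, their live tokens always share one state. The left side of (4) is then affine in $x$ with slope in $1+V$, so exactly one part survives each splitting.

We will use two further properties. First, a token reaches size $l$ with probability $l/s$, and the law of its sets and partitions does not depend on the players. Second, if a token reaches $T$, so does every token at a position of $T$ that agrees with it on $W(T)$. This holds because all variables read earlier belong to $W(T)$.

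**Ordering a solution.** Suppose from now on that the formula is far. Fix any $k$ labels, of which $\mu_u$ belong to player $u$. Call $u$ and its labels *light* if $\mu_u\le s$, and put
$$\Lambda=\frac1k\sum_{u\text{ light}}\mu_u^2,\qquad\theta=h/C_1 .$$
We will choose $h$ so that $\theta\ge s$.

Order the light labels by repeatedly removing the label given by Lemma 5. Let $B_a$ contain $a$ and all later labels, and put $\xi_a=\xi(B_a)\ge1$. Then $\tau(a,B_a)\ge\theta_a:=\theta/\sqrt{\xi_a}$.

The number $\xi_a$ is at most the harmonic mean, and hence the geometric mean, of $\mu_{\pi(a')}$ over $a'\in B_a$. Carleman's inequality [16] states that $\sum_i(x_1\cdots x_i)^{1/i}\le e\sum_ix_i$ for positive $x_i$. It gives
$$\sum_a\xi_a\le ek\Lambda.\tag{5}$$

We consider only tokens of these light labels. A *group* is the set of live tokens in one state, and a *unit* is the part of a group at one position. Choose a unit containing the latest label of the group as its *top* unit. Tokens in its other units are *crowded*.

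In a splitting round, a unit is *small* if it has fewer than $4b$ tokens. A token is *shielded* if one of the entries $\psi_y(a)$ it reads is read at no other position. It is *exposed* if it is crowded, lies in a small unit, and is not shielded.

**Lemma 6.** *At size $l$, the expected number of crowded tokens is $O(l^2\Lambda/\theta)$. In a splitting round, the expected number of exposed tokens is $O(ll'\Lambda/\theta)$.*

*Proof.* Each label has $l/k$ live tokens in expectation. Given that $(p,a)$ is live, the other positions of its set carry independent uniform players. If it is crowded, then $a$ meets $B_a$ in these players. The first bound follows from (3) and (5).

For the second, view the other players as a *context* of $l'-1$ players in the token's own part, and $b-1$ *blocks* of $l'$ players each. Write $\mathcal E$ for the event that $a$ meets $B_a$.

Call a context *bad* if the expected remaining waiting time for $\mathcal E$ is below $\theta_a/2$. Waiting first for a bad context shows that $\theta_a\le l'/\Pr[\text{bad}]+\theta_a/2$. So $\Pr[\text{bad}]\le2l'/\theta_a$.

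Fix a context that is not bad. A family of blocks is *promising* if the context, this family and one fresh block together yield $\mathcal E$ with probability above $b^{-3}$. A family of $b-1$ blocks is *robust* if it is promising after deleting any one block.

Put $K=\theta_a/(4b^3l')$. We claim that
$$\Pr[\text{robust}]\le b^4/K^2.\tag{6}$$
This is trivial for $K<1$. Otherwise let $r=\lfloor K\rfloor-1$. By (3) and Markov's inequality, $r$ random blocks are promising with probability at most $2(r+1)l'b^3/\theta_a\le1/2$.

Draw $r+b-1$ blocks, and choose a uniform subfamily $A$ of $b-1$ of them. With probability at least $\Pr[\text{robust}]/2$, the family $A$ is robust and its complement is not promising. On the other hand, condition on the blocks and fix a robust subfamily $A_0$, if one exists. The complement of $A$ is promising unless $|A\cap A_0|\ge2$. This has probability zero if $b=2$, and otherwise at most $\binom{b-1}2(b/K)^2$. This proves (6). Since $b^9l\le s\le\theta$, the bound in (6) is at most $16l'\xi_a/\theta$.

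Say that $a$ is *accompanied* in a sequence $R$ if it meets the light labels in $R$, and fewer than $4b$ light labels of its own player are $\sim_{R+\pi(a)}$-equivalent to it. Let $\rho_a$ be the probability of this for $l-l'-1$ random players. An exposed token is accompanied after deleting any one block. If its blocks are not robust, some deletion also leaves a family that is not promising, although restoring the deleted block yields $\mathcal E$. This has probability at most $(b-1)b^{-3}\rho_a$.

To bound $\sum_a\rho_a$, take $l-l'$ positions with random players, and partition their tokens by agreement on the variables common to these players. A class with accompanied tokens occupies at least two positions. Fewer than $4b$ of its accompanied tokens lie at a position carrying its latest label. Every token elsewhere satisfies its own event $\mathcal E$. Hence, by symmetry among positions and (3),
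$$\sum_a\rho_a\le4b\sum_al/\theta_a .$$

Summed over $a$, each of the three contributions is $O(l'\sum_a\xi_a/\theta)$. Multiplying by $l/k$ and applying (5) completes the proof. □

**A potential.** In a phase starting at size $S$, give a unit of $\nu$ tokens at size $l$ the value
$$w_l(\nu)=\max\Big\{0,\;1-\frac Sl\big(1-(1-1/S)^\nu\big)\Big\}.$$
The potential is the product of the values of all units. We have $w_S(\nu)=(1-1/S)^\nu$ and $1-w_l(\nu)\le\nu/l$. Expanding the product gives
$$w_l(\nu+\nu')\le w_l(\nu)w_l(\nu'),\qquad\text{and hence}\qquad w_l(\nu)\le(1-1/l)^\nu.\tag{7}$$
So starting a new phase without a splitting does not decrease the potential. After a splitting we use the values of the new phase. The final potential is the indicator that no token survives.

For $l=S/2$, the identity $2e^{-x/2}-1=e^{-x}(1-(e^{x/2}-1)^2)$ gives
$$w_l(\nu)\le\exp\Big(-\frac\nu l-\frac{\nu^2}{4l^2}\Big).\tag{8}$$

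**Lemma 7.** *Condition on the players and all earlier rounds, and consider a group with $\nu_c$ crowded tokens. An elimination lowers its expected potential by at most $\nu_c/(l(l-1)^2)$. A splitting lowers it by $O((\nu_c+b\,\mathbb E\nu_e)/l^2)$, where $\nu_e$ counts its exposed tokens.*

*Proof.* Let the group have $\nu_p$ tokens at position $p$, and $\nu$ in total.

*Elimination.* Put $y_p=1-w_{l-1}(\nu_p)$ and $\tilde y_p=(1-1/l)y_p$. By (7), the new expected potential is at least
$$\prod_p(1-y_p)+\sum_p\frac{y_p}l\prod_{p'\ne p}(1-y_{p'}).$$
These are the terms with at most one factor $y_p/l$ in the expansion of $\prod_p((1-y_p)+y_p/l)$. That product is at least $\prod_pw_l(\nu_p)$. Every omitted term involves two positions, one of which is not the top. Their sum is at most
$$\sum_{p\ne\rm top}\frac{y_p}{l(l-1)}\sum_{p'\ne p}\tilde y_{p'}\prod_{p''\ne p,p'}(1-\tilde y_{p''})\le\sum_{p\ne\rm top}\frac{y_p}{l(l-1)} .$$
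Here the inner sum is the probability that exactly one of several independent events occurs. Now use $y_p\le\nu_p/(l-1)$.

*Splitting.* Let $N_p$ count the survivors at $p$, and put $N=\sum_pN_p$ and $q=1-1/l'$. The new potential is $q^N$. Recall that $l'\ge b^8$.

We first show that any two tokens of the group satisfy
$$\Pr[\text{both survive}]\ge(1-1/l')/b^2.\tag{9}$$
Call a part $T_y$ containing neither token *separating* if their labels disagree on $W(T\setminus T_y)$.

Suppose both tokens lie in $T_x$. The difference of their expressions (4) is independent of $\psi$ and uniform on the sum of the subgroups $(x-y)V$ over separating $y$. Both survive with probability $1/b$ if no part separates, $2/b^2$ if exactly one does, and at least $1/b^2$ in general. This proves (9) for tokens at the same position.

Suppose they lie in different parts $T_x,T_{x'}$ and some $T_y$ separates. The subgroups $(x-y)V$ and $(x'-y)V$ are distinct. Otherwise $V$ would be a vector space over a subfield with at least four elements, and could not have index two. So these subgroups generate $\mathbb F_b$. Together with $\psi$, this makes the two expressions independent and uniform, and both survive with probability $1/b^2$.

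Two distinct positions share a part with probability $\sigma=(l'-1)/(l-1)$. Among $b-1$ random disjoint $l'$-sets of other positions, let $P_0$ be the probability that none separates, and $P_1$ the probability that only the last does. Then
$$b^2\Pr[\text{both survive}]-1\ge\sigma(b-1)(P_0+P_1)-(1-\sigma)(P_0+P_1)\ge-\frac{b-1}{l-1},$$
which proves (9).

*Case 1: the top unit is small and $\nu_c<b^2$.* Then $\nu<5b^2$. Bonferroni's inequality, the bound $\binom N3\le\nu\binom N2$ and (9) give
$$\mathbb E\,q^N\ge1-\frac\nu l+\Big(1-\frac{\nu+1}{l'}\Big)\binom\nu2\frac1{l^2}.$$
If $\nu_c\ge1$, the old potential is at most $1-\nu/l+\binom\nu2/l^2$ by (7). The loss is then $O(b^6/(l'l^2))=O(1/l^2)$. If $\nu_c=0$, the old potential is $2(1-1/(2l))^\nu-1\le1-\nu/l+\binom\nu2/(2l^2)$, and there is no loss.

*Case 2: otherwise.* Fix the partition. Let $\mathcal G$ consist of $\psi$ and all entries of the functions $\psi_y$ read at two or more positions. Given $\mathcal G$, the variables $N_p$ are independent. Put $\lambda_p=-\ln\mathbb E[q^{N_p}\mid\mathcal G]$. Jensen's inequality gives
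$$\mathbb E\,q^N\ge\exp\Big(-\sum_p\mathbb E\lambda_p\Big).$$

For a unit that is not small, Jensen's inequality also gives
$$\mathbb E\lambda_p\le-\frac{\nu_p}b\ln q\le\frac{\nu_p}l+\frac{\nu_pb}{l^2}\le\frac{\nu_p}l+\frac{\nu_p^2}{4l^2}.$$
By (8), such a unit causes no loss.

For a small unit, let $x_a$ be the probability, given $\mathcal G$, that its token $a$ survives. Let $x_{aa'}$ be the corresponding probability for two tokens. Taylor expansion gives
$$\lambda_p=\frac1{l'}\sum_ax_a+\frac1{l'^2}\Big(\frac12\sum_ax_a^2+\sum_{a<a'}(x_ax_{a'}-x_{aa'})\Big)+O\Big(\frac{\nu_p^3}{l'^3}\Big).$$
The quantity $\mathbb E[x_ax_{a'}]$ is the probability that both survive when $a'$ uses fresh copies of the entries outside $\mathcal G$. Such resampling only enlarges the subgroup on which the difference of the two expressions is uniform. Hence $\mathbb E[x_ax_{a'}]\le\mathbb E\,x_{aa'}$.

Moreover $\mathbb E\,x_a=1/b$, and a shielded token has $x_a\le2/b$. If $\nu_p'$ tokens of the unit are not shielded, we obtain
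$$\mathbb E\lambda_p\le\nu_p/l+O\big((\nu_p+b\nu_p')/l^2\big).$$
A small top unit contributes an error $O(b^2/l^2)$, which is $O(\nu_c/l^2)$ in this case. All other small units consist of crowded tokens. Summing, comparing with (8), and averaging over the partition proves the lemma. □

**Lemma 8.** *For a suitable $h=O(s\log\log s)$, if the formula is far, any $k$ labels leave a random client uncovered with probability at least $1/e-1/(2s)$.*

*Proof.* Different groups evolve independently, and their potentials lie in $[0,1]$. The loss of their product is therefore at most the sum of their losses. By Lemmas 6 and 7, each phase loses $O(\Lambda/\theta)$ in expectation. Choose $h=O(s\log\log s)$ so that $\theta\ge s$ and the total loss is at most $\Lambda/(9s)$.

Count a client as covered whenever one of its positions carries a player that is not light. The expected initial potential on the remaining clients is
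$$\Big(\frac1k\sum_uf(\mu_u)\Big)^s,\qquad f(\mu)=\begin{cases}(1-1/s)^\mu&\text{if }\mu\le s,\\0&\text{otherwise.}\end{cases}$$
For $\mu\le s$, Bonferroni's inequality gives $f(\mu)\ge1-\mu/s+\mu(\mu-1)/(3s^2)$. For $\mu>s$, we have $f(\mu)\ge1-\mu/s$. As $\sum_u\mu_u=k$, the average of $f(\mu_u)$ is at least $1-1/s+\Lambda_0/(3s^2)$, where $\Lambda_0=\max\{0,\Lambda-1\}$.

Using $(1-1/s)^{s-1}\ge1/e$, the client is uncovered with probability at least
$$\frac{1-1/s}e+\frac{\Lambda_0}{3es}-\frac\Lambda{9s}\ge\frac1e-\frac1{es}-\frac1{9s}\ge\frac1e-\frac1{2s}.\qquad\square$$

**Theorem 2.** *Assuming randomized Gap-ETH, there is a constant $c_0>0$ with the following property. Fix $z\in\{1,2\}$, $0<\delta\le1/2$ and $k$ such that*
$$a=\frac{c_0\,\delta k}{\ln\ln(16/\delta)}\ge1 .$$
*Then no randomized $O(n^a)$-time algorithm achieves the ratio $\alpha_z-\delta$ with probability $2/3$ for this $k$, even when $m=0$.*

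*Proof.* Let $s$ be the least power of two with $s\ge8/\delta$, and take $h$ from Lemma 8. If some player has no label, the formula is unsatisfiable. Otherwise let $F$ be the set of labels, so that $k\le|F|\le k\,7^{2hM/k}$.

Sample a set $X$ of $O(s^2k\log|F|)$ independent clients, drawing only those random entries that some token reads. Put a client at distance 1 from the labels covering it and at distance 3 from the others. Put distinct clients, and distinct facilities, at distance 2. This is a metric.

A satisfiable formula gives $\mathrm{OPT}=|X|$. For a far formula, apply Lemma 8, Hoeffding's inequality and a union bound over at most $|F|^k$ solutions. With probability at least $0.99$, every solution leaves more than a $1/e-1/s$ fraction of $X$ uncovered. Its cost then exceeds $(\alpha_z-(3^z-1)/s)|X|\ge(\alpha_z-\delta)|X|$. Running the approximation algorithm twice thus distinguishes the two cases with probability at least $2/3$.

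With constants depending on $k$ and $\delta$, we have $n=O(2^{6hM/k})$, and the instance is built in $O(2^{18hM/k})$ time. The total time is $O(2^{18ahM/k})$. Since $h=O(\delta^{-1}\ln\ln(16/\delta))$, this is $O(2^{cM})$ for small enough $c_0$, contradicting the hypothesis. □

Take $\delta=C/k$ in Theorem 1. In Theorem 2, take $\delta=C\ln\ln k/k$ with $C$ large compared to the exponent of the algorithm, and then $k$ large. This gives the fpt statement.

**Corollary 1.** *For every constant $C>0$ and any number of outliers, the ratio $\max\{1,\alpha_z-C/k\}$ is achievable deterministically in fpt time in $k$. Assuming randomized Gap-ETH, no such fpt algorithm achieves $\alpha_z-\omega(\log\log k/k)$.*

## 4 Conclusion

We have shown that $k$-MedO and $k$-MeaO can be approximated below $1+2/e$ and $1+8/e$ with no exponential dependence on the number of outliers. Under randomized Gap-ETH, the exponent of $n$ needed to gain $\delta$ is determined up to a factor $O(\log\log(1/\delta))$ and an additive constant. We have not closed this gap, which comes from the number of phases in the gadget. It also remains open whether the factor $(k/\varepsilon)^{O(k/\varepsilon)}$ in Theorem 1 can be reduced to $(k/\varepsilon)^{O(k)}$.

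## References

1. Agrawal, A., Inamdar, T., Saurabh, S., Xue, J.: Clustering what matters: optimal approximation for clustering with outliers. In: AAAI (2023). arXiv:2212.00696
2. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Ann. Math. **194** (2021)
3. Călinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. **40** (2011)
4. Censor-Hillel, K., Ghaffari, M., Giakkoupis, G., Haeupler, B., Kuhn, F.: Tight bounds on vertex connectivity under sampling. In: SODA (2015)
5. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: SODA (2001)
6. Chen, K.: A constant factor approximation algorithm for k-median clustering with outliers. In: SODA (2008)
7. Chen, X., Han, L., Xu, D., Xu, Y., Zhang, Y.: k-Median/means with outliers revisited: a simple fpt approximation. In: COCOON 2023, LNCS 14423, pp. 295–302 (2024)
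8. Cohen-Addad, V., Gupta, A., Kumar, A., Lee, E., Li, J.: Tight FPT approximations for k-median and k-means. In: ICALP (2019)
9. Cramer, R., Damgård, I., Ishai, Y.: Share conversion, pseudorandom secret-sharing and applications to secure computation. In: TCC (2005)
10. Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128 (2016)
11. Dinur, I., Manurangsi, P.: ETH-hardness of approximating 2-CSPs and directed Steiner network. In: ITCS (2018)
12. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45** (1998)
13. Goyal, D., Jaiswal, R., Kumar, A.: FPT approximation for constrained metric k-median/means. In: IPEC (2020)
14. Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. J. Algorithms **31** (1999)
15. Gupta, A., Moseley, B., Zhou, R.: Structural iterative rounding for generalized k-median problems. In: ICALP (2021)
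16. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
17. Inamdar, T.: A (1−1/e−ε) FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921
18. Krishnaswamy, R., Li, S., Sandeep, S.: Constant approximation for k-median and k-means with outliers via iterative rounding. In: STOC (2018)
19. Manurangsi, P.: Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). In: SODA (2020)
20. Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. In: ICALP (2017)
21. Nemhauser, G.L., Wolsey, L.A.: Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res. **3** (1978)
22. OpenAI: The approximation threshold for metric k-median. Preprint, github.com/openai/math (2026)
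23. Park, J., Pham, H.T.: A proof of the Kahn–Kalai conjecture. J. Am. Math. Soc. **37** (2024)
24. Zhang, Z., Peng, H., Liu, L., Huang, J., Li, X., Feng, Q.: A more efficient reduction from outlier-aware to outlier-free k-median. In: AAAI (2026)
25. A combinatorial (9+ε)-approximation for k-means with outliers. arXiv:2612.26117 (2026)
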